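\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb,amsfonts]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\Y}{\mathcal Y}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Collective bursting and chaos without hysteresis in adaptive networks of rotators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Collective bursting in networks of rotators with an adaptive coupling has been attributed to a hysteretic synchronization transition. Here we prove that hysteresis is not required. We consider the infinite Kuramoto model whose coupling relaxes at a rate $\eps\le1$ towards $K-\alpha R$, where $R$ is the degree of synchronization. The frequency distribution belongs to a class of smooth symmetric unimodal densities that includes the Gaussian. For large $\eps K$, and $\alpha/K$ in an interval just above an explicit constant, the network has chaotic trains of bursts: $R$ swings between almost $0$ and almost $1$, and the reversals of the mean phase have positive topological entropy. In a narrower window of $\alpha/K$, every symmetric Ott--Antonsen solution started at strong coupling bursts forever, unless it lands on an unstable set. Chaotic trains also exist with small inertia, uniformly in the network size, for symmetric distributions with compact support away from zero and nonconstant $|\omega|$. We do not claim that the chaotic set is attracting. The proof uses an asymptotically exact return map in place of a finite-dimensional closure.
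\end{abstract}

\maketitle

\paragraph*{Introduction}
A population of phase rotators can behave like a single bursting neuron when its coupling adapts to its own degree of synchronization. Skardal, Taylor and Restrepo \cite{skardal} obtained excitable and intermittent states by adding adaptation to bistable populations. Ciszak, Marino, Torcini and Olmi \cite{ciszak} found collective spiking, bursting and chaos in the bimodal Kuramoto model (KM) with a linear feedback, and bursting in the Kuramoto model with inertia (KMI).

The authors of Ref.~\cite{ciszak} asked for the minimal ingredients of this behaviour, and concluded that the network without feedback must have a hysteretic transition. For the unimodal KM, whose transition is continuous, they stated that the collective dynamics reaches a stable fixed point whatever the parameters. The later studies of canards \cite{canard} and intermittency \cite{intermittency} also rely on hysteresis. In these works the evidence for chaos in the thermodynamic limit is numerical, as it is for periodically modulated \cite{so} and for several interacting populations \cite{bick}. It comes from the ordinary differential equations that the Ott--Antonsen Ansatz \cite{ott} provides for Lorentzian frequencies. Lorentzian heterogeneity is known to be atypical in other problems \cite{lafuerza,pietras}.

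In this paper we prove that the model of Ref.~\cite{ciszak} has macroscopic bursts and collective chaos for a class of unimodal distributions. The class contains the Gaussian and all densities proportional to $(1+\omega^2)^{-n}$ with real $n>1$. At its boundary, the Lorentzian $n=1$, the Ott--Antonsen dynamics does converge. The adaptation rate $\eps$ can be arbitrarily small, provided the baseline coupling $K$ is large compared with $1/\eps$ and the gain is a suitable multiple of $K$. The role of hysteresis is taken by a correlation between phases and natural frequencies, which is created during a burst and survives while the order parameter is almost zero. To our knowledge this is the first proof of collective chaos in this model for any distribution.

We use the M\"obius structure of sinusoidal coupling \cite{ws,mms,omelchenko} and analyticity in the frequency \cite{ott,dietert}. The passage between two bursts is a delayed loss of stability \cite{neishtadt}, and the last step is the method of stretching along paths \cite{kennedy,papini}.

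\paragraph*{The model}
The network of Ref.~\cite{ciszak} is
\begin{equation}\label{model}
m\ddot\theta+\dot\theta=\omega+S\,\im(Ze^{-i\theta}),\qquad
\dot S=\eps\,(K-S-\alpha R),\qquad Z=\av{e^{i\theta}},\quad R=|Z| .
\end{equation}
Brackets denote the average over the rotators, whose frequencies have law $g$. A network of $N$ rotators corresponds to an empirical measure $g$, and the thermodynamic limit to a density. In both cases \eqref{model} is an ordinary differential equation for the random variable $\theta$. For $m=0$ its solutions depend continuously on the initial law in the weak topology \cite{lancellotti}.

Until we come to the KMI we take $m=0$ and assume
\begin{equation}\label{H}
g(\omega)=\frac{g(0)}{1+\omega^2\psi(|\omega|)},\quad \psi>0\text{ nondecreasing on }(0,\infty),\qquad
g\in C^2,\quad (1+|\omega|)\,g^{(k)}\in L^1\ \ (k=0,1,2).
\tag{H}
\end{equation}
A constant $\psi$ gives the Lorentzian, which the moment condition excludes. Since $g$ is even and unimodal, the transition without feedback is continuous \cite{kuramoto}. A single branch $R(S)$ of partially synchronized (PS) states leaves the asynchronous (AS) state at $K_c=2/(\pi g(0))$ and increases to $1$.

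Let $\M$ be the symmetric Ott--Antonsen manifold. On it the conditional mean of $e^{in\theta}$ given $\omega$ is $z(\omega)^n$ for $n\ge0$. Here $z$ is holomorphic in the upper half-plane $\mathbb C_+$, with $|z|<1$ and $z(-\bar\omega)=\overline{z(\omega)}$, and its boundary values may have modulus $1$. The set $\M$ is forward invariant and $Z$ is real on it.

For a Lorentzian of width $\Delta$ one has $\dot R=R[-\Delta+S(1-R^2)/2]$ on $\M$. The Dulac function $1/[R(1-R^2)]$ then excludes cycles, and all solutions of the planar system converge, as stated in Ref.~\cite{ciszak}.

\paragraph*{KM with unimodal frequency distribution}
Define $\kappa_0>0$, $p_0$ and $A_*$ by
\begin{equation}\label{Astar}
\int\frac{\kappa_0^2-\omega^2}{\kappa_0^2+\omega^2}\,g\,d\omega=0,\qquad
p_0=\int\frac{4\kappa_0^2\omega^2}{(\kappa_0^2+\omega^2)^2}\,g\,d\omega,\qquad
A_*=1+\frac1{p_0}>2 .
\end{equation}
For the standard Gaussian, $\kappa_0\simeq0.612$, $p_0=1-\kappa_0^2$ and $A_*\simeq2.60$. We write
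\[
A=\alpha/K,\qquad L=\tfrac12\ln(\eps K),\qquad \delta=\sqrt L\,e^{-L}.
\]
A \emph{burst} is a maximal time interval on which $R>1/L$, provided $R$ exceeds $1-1/L$ somewhere in it. Its sign is the sign of $Z$. A \emph{run} is a maximal block of consecutive bursts of equal sign. Between two runs there is a \emph{reversal}, in which the mean phase jumps by $\pi$.

\begin{theorem}[Collective chaos]\label{t:chaos}
Assume \eqref{H}. There is a constant $a_0\in\mathbb R$ with the following property. For every $a>a_0$ and every integer $M\ge2$ there are $b,C>0$ such that, if
\[
0<\eps\le1,\qquad \eps K\ge C,\qquad A_*+a/L\le A\le A_*+b,
\]
then every infinite sequence in $\{1,\dots,M\}$ is the sequence of run lengths of a solution on $\M$. The burst-to-burst return map has a compact forward invariant set with topological entropy at least $(1-1/M)\ln2$. On this set $R$ has a zero between two bursts if and only if they have opposite signs.
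\end{theorem}

The last statement shows that the chaos can be read from $R(t)$ alone. The width $b$ does not depend on $\eps$ or $K$. Near the lower end of the interval the bursting is self-sustained, in the following sense.

\begin{theorem}[Self-sustained bursting]\label{t:trap}
Assume \eqref{H}. There is $a_1>a_0$ with the following property. For every $a\in(a_0,a_1)$ there is $C$ such that, if $0<\eps\le1$, $\eps K\ge C$ and $A=A_*+a/L$, then every solution on $\M$ with $C\sqrt{\eps KL}\le S(0)\le K$ satisfies one of two alternatives.
\begin{itemize}
\item[(i)] It has infinitely many bursts of each sign.
\item[(ii)] It has $R\le\delta$ for all large times. Such a solution is unstable: at any sufficiently late time, there are arbitrarily small perturbations in $\M$ that produce a new burst.
\end{itemize}
\end{theorem}

The two stationary states are unstable in a much larger range of $A$.

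\begin{proposition}\label{p:unstable}
Assume \eqref{H} and $\int\omega^2g<\infty$, and fix $A>2$. If $\eps\le K_c(1-2/A)/8$ and $\eps K$ is large, then both the AS and the PS stationary states of \eqref{model} are linearly unstable.
\end{proposition}

Before the proofs we describe the mechanism informally. In a burst the rotators form a tight cluster, with phases proportional to their frequencies. The feedback then makes the coupling repulsive, the cluster spreads, and $Z$ falls to about $e^{-p(A-1)L}$, where $p=\av{\sin^2\theta}$. The phases are still ordered by frequency, and this pushes $Z$ towards the opposite sign by about $e^{-L}$. The larger of the two contributions fixes the sign of the next burst, which explains $A_*$. A reversal leaves the slowest rotators opposite to the new cluster and so lowers $p$. Since $p$ appears in an exponent, the following bursts depend very sensitively on this change.

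\paragraph*{Exact mean-field analysis}
Set $t=\delta\tau$ and $S=Ls/\delta=s\sqrt{\eps KL}$, and let a prime denote $d/d\tau$ on functions of time. For real $Z$, Eq.~\eqref{model} becomes
\begin{equation}\label{scaled}
\theta'=\delta\omega-LsZ\sin\theta,\qquad s'=1-A|Z|-\eps\delta s ,
\end{equation}
and therefore
\begin{equation}\label{Zeq}
Z'=LsPZ-\delta W,\qquad P=\av{\sin^2\theta},\quad W=\av{\omega\sin\theta}.
\end{equation}
We put $B=A-1$ and $B_*=1/p_0$. From now on $L$ is large and $B$ lies in a small fixed neighbourhood of $B_*$. The constants $c,C>0$ and the symbols $O$ and $o$ are uniform in $\eps\le1$, in $B$ and in the states considered.

We describe a point of $\M$ by $x=i(1-z)/(1+z)$. This is a symmetric Herglotz function: it maps $\mathbb C_+$ holomorphically into itself, and $x(-\bar\omega)=-\overline{x(\omega)}$. It obeys the same Riccati equation as $\tan(\theta/2)$, namely $x'=\frac12\delta\omega(1+x^2)-LsZx$. If $u'=LsZ$, then $y=e^ux$ satisfies
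\begin{equation}\label{ric}
y'=\tfrac12\delta\omega\,(e^u+e^{-u}y^2).
\end{equation}
Writing $x(i)=ie^{-U}$, so that $z(i)=\tanh(U/2)$, we also get
\begin{equation}\label{Ueq}
U'=LsZ-\delta\sinh U .
\end{equation}
The \emph{half-turn} $\theta\mapsto\theta+\pi$ is a symmetry of the dynamics. It maps $(x,Z,U)$ to $(-1/x,-Z,-U)$.

Three facts replace a finite-dimensional closure. First, \eqref{H} implies $g\le C/(1+\omega^2)$. If $f\ge0$ is continuous on the circle and $\hat f$ is its harmonic extension, the Poisson formula gives $\av f=\int\hat f(z(\omega))g\,d\omega\le C\hat f(z(i))$. Thus the phases have a density bounded by $Ce^{|U|}$, and
\begin{equation}\label{dom}
1\mp Z\le Ce^{\mp U},\qquad\quad P\ge c_1>0\ \text{ whenever }|Z|\le\tfrac12 .
\end{equation}
Second, let $\|\cdot\|$ be the supremum over $\{|\omega|\le2L^2,\ \im\omega\ge L^{-2}\}$. The Nevanlinna representation of Herglotz functions gives
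\begin{equation}\label{nev}
|x(\omega)|\le C|x(i)|\,\frac{1+|\omega|^2}{\im\omega},\qquad\text{hence}\qquad\|x\|\le CL^6|x(i)| .
\end{equation}
Third, we give $\M$ the topology of locally uniform convergence in $\mathbb C_+$. This convergence implies weak-$*$ convergence of the boundary values of each $z^n$, hence weak convergence of the law of $(\theta,\omega)$. The flow on $\M$ is therefore continuous.

Let $X$ be a symmetric Herglotz function. In the state $x=X/\kappa$ one has $\partial Z/\partial\ln\kappa=P>0$, and $Z$ ranges over $(-1,1)$. Let $\kappa=\kappa(X)$ be the value for which $Z=0$, and let $p(X)$ and $w(X)$ be the values of $P$ and $W$ there. For $X=\omega$ we have $\kappa=\kappa_0$, $p=p_0$ and $w=\kappa_0>0$.

Let $\Phi(u)$ be the order parameter of the state $e^{-u}X/\kappa$. Its derivative $\Phi_u$ is the value of $P$ in that state, so $\Phi(0)=0$, $\Phi_u(0)=p$ and $|\Phi_{uu}|\le2$. For $c\le|X(i)|\le C$, the bounds above give $c\le\kappa\le C$ and
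\begin{equation}\label{Phi}
1-|\Phi|+\Phi_u\le Ce^{-|u|},\qquad |\Phi|\ge c\min(1,|u|).
\end{equation}
It follows that
\begin{equation}\label{V}
V(u)=\int_0^u\frac{A|\Phi|-1+\Phi_u/p}{\Phi}\,du
\end{equation}
has a bounded derivative, and that $V(u)=B|u|+V_\pm+O(e^{-|u|})$ as $u\to\pm\infty$. We shall need the two constants
\begin{equation}\label{LamGam}
\Lambda=w\sqrt{\frac{2\pi}{p}}\;e^{pV_+}\Big(\frac1\kappa\sqrt{\frac{2B}{\pi}}\Big)^{pB},\qquad
\Gamma=\kappa^2e^{(V_--V_+)/B}.
\end{equation}
By dominated convergence, all these quantities are continuous in $(X,B)$. Let $\Lambda_0$ be the value of $\Lambda$ at $X=\omega$, $B=B_*$. The constant in the theorems is $a_0=-p_0^{-1}\ln\Lambda_0$.

The next lemma is the only place where the strict inequality coming from the nonconstancy of $\psi$ is needed. Let $\Y$ be the set of symmetric Herglotz functions with $|Y+1/\omega|\le\rho$ on the disc $|\omega-2i|\le1$. For small $\rho$ it is compact, and by Vitali's theorem it shrinks to $-1/\omega$ as $\rho\to0$.

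\begin{lemma}\label{l:shape}
There are $D,\rho>0$ and $\eta_0\in(0,1)$ such that, for $Y\in\Y$ and $0\le\beta\le\eta_0$,
\[
p_0-2D\beta\le p(\omega+\beta Y)\le p_0-D\beta/2 .
\]
If $X$ is symmetric Herglotz and $\|X-\omega-\beta Y\|\le L^{-2}$, then $p(X)=p(\omega+\beta Y)+O(L^{-2})$.
\end{lemma}

\begin{proof}
For $n=1,2$ let $\varphi_n(x)=[(\kappa+ix)/(\kappa-ix)]^n$. In the state $X/\kappa$ we have $\av{\cos n\theta}=\int\varphi_n(X)g$. For $f$ bounded and holomorphic in $\mathbb C_+$, differentiation in $v$ and an integration by parts give
\begin{equation}\label{dbar}
\int fg\,d\omega=\int f(\omega+iv)\,(g+ivg^{(1)})\,d\omega-\int_0^v\!\!\int f(\omega+i\tilde v)\,\tilde v\,g^{(2)}\,d\omega\,d\tilde v .
\end{equation}
Apply this with $v=1$ to $f=[\varphi_n(\omega+\beta Y)-\varphi_n(\omega)]/\beta$. Since $|\kappa-ix|\ge\kappa$ on $\mathbb C_+$, Eq.~\eqref{nev} gives
\[
|f|\le C|Y|/|\kappa-i\omega|\le C(1+|\omega|)/\im\omega .
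\]
Now let $\beta\to0$, $Y\to-1/\omega$ and $\kappa\to\kappa_0$. Then $f\to f_0=-\omega^{-1}\partial_\omega\varphi_n$ in $\mathbb C_+$. By dominated convergence in \eqref{dbar}, $\int fg$ tends to $\lim_{v\downarrow0}\int f_0(\omega+iv)g$. Cauchy's theorem gives $\int f_0(\omega+iv)\,d\omega=0$, so we may replace $g$ by $g-g(0)=-\omega^2\psi g$. The limit is thus $\int\psi\,\omega\partial_\omega\varphi_n\,g$.

With $\theta=2\arctan(\omega/\kappa_0)$ one has $\omega\partial_\omega=\sin\theta\,\partial_\theta$. To first order in $\beta$ and in $k=\ln(\kappa/\kappa_0)$, the order parameter and $P$ in the state $(\omega+\beta Y)/\kappa$ are therefore
\[
Z\simeq kp_0-\beta\av{\psi\sin^2\theta},\qquad
P\simeq p_0-2k\av{\sin^2\theta\cos\theta}+2\beta\av{\psi\sin^2\theta\cos\theta}.
\]
Imposing $Z=0$, we obtain
\begin{equation}\label{cov}
\frac{p(\omega+\beta Y)-p_0}{\beta}\longrightarrow 2p_0\operatorname{Cov}(\psi,\cos\theta)=:-D ,
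\end{equation}
where the covariance refers to the probability density $g\sin^2\theta/p_0$. As functions of $|\omega|$, $\cos\theta$ is strictly decreasing, while $\psi$ is nondecreasing and not constant. Hence $D>0$, and the first claim follows.

For the second claim, apply \eqref{dbar} with $v=L^{-2}$ to $f=\varphi_n(X)-\varphi_n(\omega+\beta Y)$. Here $|f|\le2$, and $f(\omega+iv)=O(L^{-2})$ for $|\omega|\le L^2$. The remaining frequencies have mass $O(L^{-2})$, so $\int fg=O(L^{-2})$. Since $\partial Z/\partial\ln\kappa\ge c$, the values of $\kappa$, and then those of $p$, differ by $O(L^{-2})$.
\end{proof}

\paragraph*{Singular perturbation analysis of the bursting cycle}
We cut the cycle at $s=\pm s_0$ and measure the width of the cluster in units of $e^{-\ell}$, where
\[
s_0=\sqrt{4B/3},\qquad \ell=L/3+\tfrac12\ln(2B/\pi).
\]
In these units a burst adds $\omega$ to the state.

\begin{lemma}\label{l:burst}
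Suppose that $s=s_0$ and $x=e^{-\ell}\xi$ with $|\xi(i)|\le L^3$. Then $Z=1-O(e^{-L/4})$ and $s'=-B+O(e^{-L/4})$ until $s=-s_0$. At that time $\|e^\ell x-\xi-\omega\|=O(e^{-L/6})$.
\end{lemma}

\begin{proof}
Take $u=\ell$ initially, so that $y=\xi$. As long as $U\ge L/4$, Eq.~\eqref{dom} gives the claims on $Z$ and $s'$. Then $u+Ls^2/2B$ has derivative $O(Le^{-L/4})$, so
\[
u=L+\tfrac12\ln(2B/\pi)-Ls^2/2B+O(Le^{-L/4}).
\]
In particular $u\ge\ell-1$. Over the whole passage, a Gaussian integral gives $\frac\delta2\int e^ud\tau=1+O(e^{-L/5})$, and over part of it the integral is at most $2$. By \eqref{ric}, $|y(i)|'\le\frac\delta2e^u$, so $|y(i)|\le L^3+2$. Hence $U=u-\ln|y(i)|\ge L/3-O(\ln L)$, and the condition $U\ge L/4$ holds to the end.

By \eqref{nev}, the second term of \eqref{ric} has norm at most $L^Ce^{-4L/3}$. Integrating \eqref{ric}, and using that $u=\ell+O(Le^{-L/4})$ at the end, we obtain the last claim.
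\end{proof}

A burst launched at a large coupling erases the past. We say that a \emph{reset} occurs if, possibly after a half-turn, the solution reaches $s=s_0$ with $\|e^\ell x\|\le e^{-L/30}$.

\begin{lemma}\label{l:reset}
(a) If $s\ge s_0$ and $|U|\ge3L/8$ at some time, then a reset follows.
(b) Let $s_1$ be a sufficiently large constant. If $s_1\le s\le1/(\eps\delta)$ at some time, then either a reset follows, or $R\le\delta$ and $s\ge s_1$ from that time on.
\end{lemma}

\begin{proof}
(a) By \eqref{Ueq} and \eqref{dom}, the inequality $|U|\ge3L/8$ persists while $s\ge s_0$. Meanwhile $s'\le-B/2$, so $s$ reaches $s_0$. There $e^{\ell-|U|}\le Ce^{-L/24}$, and \eqref{nev} applies.

(b) The bound $s\le1/(\eps\delta)$ is invariant and implies $s'\ge-A$. The bound $s\ge s_1$ persists while $R\le\delta$. Suppose that, say, $Z\ge\delta$ at a time when $s\ge s_1$. During the next unit of time $s\ge s_1/2$. By \eqref{Zeq} and \eqref{dom}, $Z'\ge2LZ$ for $\delta\le Z\le\frac12$, provided $c_1s_1\ge6$. So $Z$ exceeds $\frac12$ within time $\frac12$, and stays above it. Then $U\ge-C$, and $U'\ge L$ until $U=3L/8$. This takes less than another half unit of time, and (a) applies.
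\end{proof}

At the end of the passage of Lemma~\ref{l:burst} we have $s=-s_0$, and we write $x=e^{-\ell}\xi$. We call such a state \emph{admissible} if it has a representation
\begin{equation}\label{adm}
\|\xi-h\omega-\eta Y\|\le hL^{-2},\qquad 1\le h\le L^2,\quad 0\le\eta\le\eta_0,\quad Y\in\Y .
\end{equation}
The representation need not be unique. Given one, we set $X=\xi/h$ and $\beta=\eta/h$, and we evaluate $\kappa,p,w,\Phi,V,\Lambda,\Gamma$ at $X$. By reducing $\eta_0$ and the range of $B$, we can ensure that for all admissible states
\[
-1/X\in\Y,\qquad w\ge\kappa_0/2,\qquad |pB-1|\le1/100,\qquad c\le\Lambda\le C,\qquad \Gamma_-\le\Gamma\le\Gamma_+,
\]
with constants $\Gamma_\pm>0$. The main estimate concerns the gap between two bursts.

\begin{lemma}\label{l:gap}
The solution issued from an admissible state reaches $R=O(L^{-2})$. There is a continuous function $J$ of the admissible state, independent of its representation, such that
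\begin{equation}\label{J}
J=(1+o(1))\,\Lambda\,h^{-pB}e^{(pB-1)L}
\end{equation}
and the following holds.

(i) If $|1-J|>e^{-L/20}$, then within a bounded time $s$ crosses $s_0$ upwards and then downwards, both times transversally, and exactly one new burst has begun. At the second crossing there is a number $r=|1-J|^{1/(pB)}(1+O(e^{-L/7}))$ such that
\[
\|e^\ell x-r\xi\|=O(e^{-L/6})\ \text{ if }J<1,\qquad\quad
\|e^\ell/x-\Gamma hr/X\|=O(e^{-L/6})\ \text{ if }J>1 .
\]
In the first case $Z$ has stayed positive. In the second case the new burst is negative.

(ii) If $|1-J|\le e^{-L/20}$, then either a reset follows, or $R\le\delta$ and $s\ge s_1$ for all large times.
\end{lemma}

\begin{proof}
Start at $\tau=0$ with $u(0)=\ell-\ln(h\kappa)$, so that $y(0)=X/\kappa$. Fix a large constant $T_0$. Let $T$ be the smaller of $T_0$ and the first time at which $|u|=2L/5$. We work on $[0,T]$, where $s$ is bounded.

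\emph{Step 1: the shape is frozen.}
By \eqref{ric}, $|y(i)|$ changes by $O(e^{-L/2})$, so $U=u+O(1)$. By \eqref{nev}, $\|y\|$ and $\|1/y\|$ are $O(L^6)$. Using \eqref{ric} again,
\begin{equation}\label{frozen}
\|y-X/\kappa\|+\|1/y-\kappa/X\|=O(e^{-L/2}).
\end{equation}
For fixed $|v|\le2L/5$, define an angle $\vartheta$ for each rotator by $\tan(\vartheta/2)=e^{u-v}\tan(\theta/2)$. At $\tau=0$ its law is that of the state $e^{-v}X/\kappa$, and $|\vartheta'|\le\delta|\omega|e^{|u-v|}\le\delta e^{4L/5}|\omega|$. Choosing $v=u(\tau)$, and using $\av{|\omega|}<\infty$, we find
\begin{equation}\label{ZPW}
Z=\Phi(u)+O(e^{-L/6}),\qquad P=\Phi_u(u)+O(e^{-L/6}),\qquad W=w+o(1)\ \text{ if }|u|\le L^{-2}.
\end{equation}
In particular, by \eqref{Phi},
\begin{equation}\label{mono}
|u|'=Ls|Z|\quad\text{and}\quad|Z|\ge c\min(1,|u|)\qquad\text{whenever }|u|\ge L^{-2}.
\end{equation}

\emph{Step 2: an approximate first integral.}
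Let $I=L\int_0^\tau sP$. By \eqref{scaled}, \eqref{V} and \eqref{ZPW},
\[
\big(Ls^2/2+V(u)\big)'=Ls\,(1-A|Z|-\eps\delta s+V_uZ)=I'/p+O(Le^{-L/6})
\]
almost everywhere. Therefore
\begin{equation}\label{first}
I=p\,[Ls^2/2+V(u)-H]+O(e^{-L/7}),
\end{equation}
where
\[
H=Ls_0^2/2+V(u(0))=B\big[L+\tfrac12\ln(2B/\pi)-\ln(h\kappa)\big]+V_++o(1).
\]
Let $q=Ze^{-I}$. By \eqref{Zeq}, $q'=-\delta We^{-I}$. Since $V\ge-C$, this gives $|q'|\le L^Ce^{(pB-1)L-pLs^2/2}$. Thus
\begin{equation}\label{q}
|q|\le e^{L/50},\qquad |q'|\le e^{-L/7}\ \text{ if }|s|\ge s_0/2,\qquad |q'|\le e^{-L/2}\ \text{ if }|s|\ge s_0 .
\end{equation}

\emph{Step 3: the passage through $s=0$.}
As long as $Z\ge(1+1/A)/2$, the variable $s$ decreases and $u'\le-cL$. After that $u=O(1)$, and by \eqref{mono} it reaches $L^{-2}$ in a further time $O(\ln L/L)$. At that moment $s\le-s_0+o(1)$.

By \eqref{mono}, $|u|\le L^{-2}$ persists while $s<0$. For $|s|\le s_0$ and $|u|\le L^{-2}$, Eqs.~\eqref{first} and \eqref{q} give $|Z|=|q|e^I\le e^{-L/4}$. By \eqref{mono}, this excludes $|u|=L^{-2}$. So $R=O(L^{-2})$ and $s'=1+O(L^{-2})$ until the first time $\tau_1$ at which $s=s_0$. This time is bounded independently of $T_0$, so $\tau_1<T$.

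Define $J=1-q(\tau_1)$. It depends only on the solution, and it is continuous by transversality. By \eqref{first}, \eqref{ZPW} and \eqref{q},
\[
J=1-Z(0)+\delta\int_0^{\tau_1}We^{-I}d\tau
=(1+o(1))\,\delta\,w\,e^{pH}\int_{-s_0/2}^{s_0/2}e^{-pLs^2/2}ds+O(e^{-L/7}).
\]
The main term is the right side of \eqref{J}, which is at least $e^{-L/50}$. This proves \eqref{J}.

\emph{Step 4: the return.}
Let $\tau_2\in(\tau_1,\infty]$ be the next time at which $s=s_0$. On $[\tau_1,\min(\tau_2,T)]$ we have $q=1-J+O(e^{-L/2})$.

Suppose first that $\tau_2\le T$. At $\tau_2$ we have $s'\le0$, so $|Z|\ge c$. Equation \eqref{first} reads
\begin{equation}\label{exit}
V(u)=V(u(0))+p^{-1}\ln(|Z|/|q|)+O(e^{-L/7}).
\end{equation}
The bound $|q|\le e^{L/50}$ forces $|u|\ge L/4$. Hence $|Z|=1-O(e^{-L/6})$, and the crossing is transversal. The bound $|u|\le2L/5$ forces $|q|\ge e^{-L/10}$, so $q=(1-J)(1+O(e^{-L/7}))$. Thus $u$ and $Z$ have the sign $\pm$ of $1-J$, and \eqref{exit} gives
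\[
e^{\ell-|u|}=h\kappa\,r\,e^{(V_\pm-V_+)/B}
\]
with $r$ as stated. Since $x=e^{-u}y$, the two estimates in (i) follow from \eqref{frozen}. If $|1-J|\le e^{-L/20}$, these estimates and \eqref{nev} show that a reset has occurred.

By \eqref{mono}, $|u|$ has fallen to $L^{-2}$ once and risen once, so there is exactly one new burst. Finally, $q$ decreases while $|s|\le s_0/2$, because $W>0$ there, and it changes by $O(e^{-L/7})$ elsewhere. So $q$ and $Z$ stay positive if $J<1-e^{-L/20}$.

Suppose now that $T<\tau_2$. We show that the hypothesis and the conclusion of (ii) both hold. If $|u(T)|=2L/5$, then \eqref{first} gives $|q(T)|\le e^{-I(T)}\le e^{-L/16}$, and Lemma~\ref{l:reset}(a) applies. Otherwise $T=T_0$. By \eqref{mono}, when $s\ge s_0$ the time needed by $|u|$ to go from $L^{-2}$ to $2L/5$ is bounded independently of $T_0$. Before that stage $s'=1+O(L^{-2})$. So if $T_0$ is large enough, $s$ reaches $s_1$ before $T$. At that time $|q|\le e^{-I}\le e^{-L}$, provided $s_1$ was chosen large, and Lemma~\ref{l:reset}(b) applies. In both cases $|1-J|\le e^{-L/20}$.
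\end{proof}

\paragraph*{Return map and collective chaos}
Starting from an admissible state, we follow the gap, apply the half-turn if the new burst is negative, and then use Lemma~\ref{l:burst}. This defines the return map $\Pi$ on the section $s=-s_0$. The image satisfies the norm bound in \eqref{adm}, with
\begin{subequations}\label{map}
\begin{align}
(h,\eta,Y)&\mapsto(1+rh,\ r\eta,\ Y) &&\text{if }J<1-e^{-L/20},\label{same}\\
(h,\eta,Y)&\mapsto(1,\ \Gamma hr,\ -1/X) &&\text{if }J>1+e^{-L/20}\text{ and }\Gamma hr\le\eta_0,\label{flip}\\
(h,\eta,Y)&\mapsto(1,\ 0,\ Y) &&\text{after a reset.}\label{reset}
\end{align}
\end{subequations}
In \eqref{same} the new error is at most $rhL^{-2}+O(e^{-L/6})\le(1+rh)L^{-2}$, so errors do not accumulate. There we also have $r<1$, because $J\ge e^{-L/50}$. Case \eqref{flip} is a reversal. In the first two cases $\Pi$ is continuous, since all crossings are transversal.

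We put $\lambda=\Lambda_0e^{p_0a}$, so that $a>a_0$ means $\lambda>1$. The exponent in \eqref{J} is
\begin{equation}\label{exponent}
(pB-1)L=p_0(B-B_*)L+B(p-p_0)L ,
\end{equation}
and Lemma~\ref{l:shape} controls its last term.

\begin{proof}[Proof of Theorem~\ref{t:chaos}]
Fix $0<j<\min(1,\lambda-1)$ with $2M\Gamma_+j^{0.99}\le\eta_0$, and let $\eta_1=\Gamma_-j^{1.02}/2$. For $1\le k\le M$, a \emph{$k$-path} is a continuous path of admissible states with three properties:
\begin{itemize}
\item each state has a representation with $h\le k$;
\item the first state has one with $h\le k$ and $\eta\ge2^{1-k}\eta_1$;
\item the last state has one with $h\le1+L^{-2}$ and $\eta\le L^{-2}$.
\end{itemize}
For example, $\xi=\omega-\eta/\omega$, with $\eta$ decreasing from $\eta_1$ to $0$, is a $1$-path.

At the first state $\beta\ge2^{-M}\eta_1/M$. By Lemma~\ref{l:shape} we can choose $b>0$, independent of $L$, so that $pB-1\le-c$ there. Then $J=o(1)$.

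At the last state $p=p_0+O(L^{-2})$ and $X\to\omega$. If $B-B_*\le L^{-1/2}$, then $\Lambda=\Lambda_0+o(1)$, and \eqref{J} and \eqref{exponent} give $J\ge\lambda-o(1)$. Otherwise $J\to\infty$. So along every $k$-path $J$ goes from $o(1)$ to a value above $1+j$. This gives two ways to continue.

\emph{No reversal, for $k<M$.} Take the initial piece of the path, up to the first point where $J=1-L^{-4}$. At its first point $r\ge\frac12$, and at its last point $r\le L^{-3}$. By \eqref{same}, its image is a $(k+1)$-path.

\emph{Reversal, for $k\le M$.} Take a piece on which $J$ goes from $1+L^{-4}$ to $1+j$ and stays between these values. On it $\Gamma hr\le2M\Gamma_+j^{0.99}\le\eta_0$. At one end $\Gamma hr\le L^{-2}$, and at the other $\Gamma hr\ge\eta_1$. By \eqref{flip}, its image, traversed backwards, is a $1$-path.

Given run lengths $n_1,n_2,\dots$, start from a $1$-path. Make the first choice $n_1-1$ times and the second once, then do the same for $n_2$, and so on. The preimages of the chosen pieces are nested nonempty compact intervals of the initial path. Any point in their intersection gives the required solution.

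The admissible states with $h\le M$, $J\le1+j$ and $|1-J|\ge L^{-4}$ form a compact set on which $\Pi$ is continuous. Let $\Sigma$ be the compact set of those states whose iterates all remain in it. Recording whether $J>1$ at each step is a continuous map from $\Sigma$ to binary sequences, which intertwines $\Pi$ and the shift. Its image contains every sequence with a reversal at each $M$-th place and arbitrary symbols elsewhere. So the entropy of $\Pi$ on $\Sigma$ is at least $(1-1/M)\ln2$. The statement on the zeros of $R$ is part of Lemma~\ref{l:gap}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:trap}]
Choose $a_1$ so that $\lambda<2$ and $4\Gamma_+(\lambda-1)^{0.99}<\eta_0$ for $a\in(a_0,a_1)$. Now $B=B_*+a/L$. For all admissible states,
\begin{equation}\label{hJ}
hJ\le\lambda+o(1),\qquad\text{and}\qquad hJ=\lambda+o(1)\ \text{ if }\beta\le L^{-3/2}.
\end{equation}
Indeed, if $\beta\ge L^{-1/2}$, then Lemma~\ref{l:shape} and \eqref{exponent} give $hJ\le CL^2e^{-c\sqrt L}$. If $\beta\le L^{-1/2}$, then $\Lambda=\Lambda_0+o(1)$ and $h^{1-pB}=1+o(1)$. In that case $hJ=(\lambda+o(1))e^{B(p-p_0)L}$, and Lemma~\ref{l:shape} gives \eqref{hJ}.

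We claim that every image under $\Pi$ is admissible. This is clear for a reset. At a reversal, \eqref{hJ} gives $h\le2$ and $J-1\le\lambda-1+o(1)$, so $\Gamma hr\le\eta_0$. In case \eqref{same}, $\eta$ does not increase and $h$ increases by less than $1$. If moreover $\beta\le L^{-3/2}$, then $pB=1+o(1)$ and $(1-J)^{1/(pB)}=1-(1+o(1))J$, so
\begin{equation}\label{down}
1+rh=h-(\lambda-1)+o(1).
\end{equation}
This applies whenever $h\ge L^2-1$. Hence $h\le L^2$ is preserved, which proves the claim.

The hypothesis on $S(0)$ gives $s_1\le s(0)\le1/(\eps\delta)$. By Lemmas~\ref{l:reset} and \ref{l:gap}, either the solution passes through admissible states forever, or eventually $R\le\delta$ and $s\ge s_1$.

In the first case, \eqref{same} cannot hold at all late steps. It multiplies $\beta$ by $rh/(1+rh)\le1-L^{-2}$, so \eqref{down} would eventually hold at every step and push $h$ below $1$. After a reset $J=\lambda+o(1)>1$, so a reversal follows. There are thus infinitely many reversals, which is (i).

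In the second case, replace $x$ by $e^{-\sigma}x$ at a late time, with $\sigma>0$ arbitrarily small. By Lemma~\ref{l:reset}(b), the perturbed solution bursts unless it too has $R\le\delta$ forever. Assume that it has, and let $\tilde s\ge s_1$ be its rescaled coupling. Let $\Delta$ denote the difference between the two solutions, taken rotator by rotator, and put $E=\sup|\Delta\theta|+|\Delta s|$. Initially $E\le\sigma$ and $\Delta Z\ge c_1\sigma$. While $\Delta Z>0$, Eqs.~\eqref{scaled}, \eqref{Zeq} and \eqref{dom} give
\[
E'\le L\tilde s\,(2\Delta Z+C\delta E),\qquad (\Delta Z)'\ge L\tilde s\,(c_1\Delta Z-C\delta E).
\]
The cone $c_1E\le3\Delta Z$ is therefore invariant, and $\Delta Z$ grows exponentially in it. This contradicts $\Delta Z\le2\delta$.
\end{proof}

\paragraph*{Instability of the stationary states}
Here we return to the original variables.

\begin{proof}[Proof of Proposition~\ref{p:unstable}]
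The AS state has $S=K>K_c$. A perturbation of $S$ does not act on the phases to first order, so the classical unstable mode \cite{strogatz} persists.

The PS state solves $S=K[1-AR(S)]$. Thus $R<1/A$, and $R$ and $S$ converge to positive limits as $K\to\infty$. Let $F=SZ$. On $\M$ we have $\dot z=i\omega z+F(1-z^2)/2$. The stationary solution is $z=(i\omega+\Omega)/F$ with $\Omega^2=F^2-\omega^2$. For locked rotators $z=e^{i\theta}$ and $\Omega=F\cos\theta\ge0$. For drifting rotators $z$ and $\Omega$ are imaginary and odd in $\omega$. Linearizing, we find a mode $e^{\sigma t}$ with $\operatorname{Re}\sigma>0$ whenever
\begin{equation}\label{char}
\frac1{\chi(\sigma)}=S-\frac{\eps\alpha R}{\sigma+\eps},\qquad
\chi(\sigma)=\frac12\int\frac{1-z^2}{\sigma+\Omega}\,g\,d\omega .
\end{equation}
Since $g$ has finite variance, $\chi=P/\sigma-Q/\sigma^2+o(|\sigma|^{-2})$ as $|\sigma|\to\infty$ with $\operatorname{Re}\sigma\ge c$. Only locked rotators contribute to $Q=\frac12\int(1-z^2)\Omega g$ and to $R$:
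\[
Q=F^2\int_{-\pi/2}^{\pi/2}\sin^2\theta\cos^2\theta\,g(F\sin\theta)\,d\theta,\qquad
R=F\int_{-\pi/2}^{\pi/2}\cos^2\theta\,g(F\sin\theta)\,d\theta .
\]
The mean of $\sin^2\theta$ with weight $\cos^2\theta$ is $1/4$, and $g$ is unimodal. Hence $Q\le FR/4$. For both kinds of rotators $\operatorname{Re}(1-z^2)\ge1-\operatorname{Re}z$, so $P\ge(1-R)/2$. Therefore
\[
\gamma:=SP-Q/P\ \ge\ S(P^2-R^2/4)/P\ \ge\ K_c(1-2/A)/4\ \ge\ 2\eps .
\]
Let $\nu=\sqrt{\eps\alpha RP}$, which tends to infinity with $\eps K$. Equation \eqref{char} becomes $\sigma-\gamma+\nu^2/(\sigma+\eps)=o(1)$. Put $\sigma=i\nu+\zeta$, with $\zeta$ in the disc of centre $(\gamma-\eps)/2$ and radius $(\gamma-\eps)/4$. The equation then reads $2\zeta-(\gamma-\eps)=o(1)$, and Rouch\'e's theorem gives a root in this disc.
\end{proof}

\paragraph*{Dynamics of the KMI network}
Analyticity served above to control the rotators with very small or very large frequencies. If there are none, it can be dropped. The proof then covers finite networks and inertia, for which the Ott--Antonsen Ansatz is not available.

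\begin{theorem}\label{t:kmi}
Fix $0<\omega_1<\omega_2$, $v_0>0$ and $M\ge2$. There are $a,b,C>0$ with the following property. Let $g$ be any even probability measure on $\{\omega_1\le|\omega|\le\omega_2\}$ under which $|\omega|$ has variance at least $v_0$, and define $A_*$ by \eqref{Astar}. If
\[
0<\eps\le1,\qquad\eps K\ge C,\qquad 0\le m\le(\eps K)^{-3/2},\qquad A_*+a/L\le A\le A_*+b,
\]
then every infinite sequence in $\{1,\dots,M\}$ is the sequence of run lengths of a solution of \eqref{model} with real $Z$.
\end{theorem}

The constant $A_*$ is weakly continuous in $g$. So parameters with $A$ in the interior of this interval work at once for a density $g$ and for all sufficiently close symmetric finite networks, however large.

\begin{proof}
Take $\theta$ (modulo $2\pi$) and $\theta'$ to be odd functions of $\omega$, with the uniform topology on the support of $g$. Inertia adds $\mu\theta''$ to the left side of the phase equation in \eqref{scaled}, where $\mu=m/\delta\le e^{-2L}$. We add $|\theta'|\le L^2$ to the definition of admissibility. This bound is preserved while $s$ is bounded.

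The angle $\phi=\theta+\mu\theta'$ differs from $\theta$ by at most $L^2e^{-2L}$. It satisfies \eqref{scaled} with $Z=\av{\cos\phi}$, up to two changes. The frequency $\omega$ is replaced by a time-dependent frequency $\omega+O(e^{-L/2})$, and $\eps\delta s$ is replaced by $O(\delta)$. Both changes are within the errors allowed in Lemmas~\ref{l:burst} and \ref{l:gap}.

Now let $x=\tan(\phi/2)$, let $\|\cdot\|$ be the supremum over the support, and let $\Y$ be the set of odd real functions with $\|Y+1/\omega\|\le\rho$. The construction of solutions in Theorem~\ref{t:chaos} used Lemmas~\ref{l:shape} and \ref{l:burst}, Eq.~\eqref{J} and Lemma~\ref{l:gap}(i). Analyticity entered these in three places.

In Lemma~\ref{l:shape}, Taylor's formula now gives the limit $\int\psi\,\omega\partial_\omega\varphi_n\,dg$ directly, with $\psi=-1/\omega^2$. This $\psi$ increases strictly with $|\omega|$, so $D>0$ in \eqref{cov}. The second claim holds because $p$ is Lipschitz in $X$.

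In Lemma~\ref{l:burst}, assume $\|\xi\|\le L^3$, and replace the condition $U\ge L/4$ by $\|y\|\le L^4$ and $u\ge\ell-1$. Then $1-Z\le2\|x\|^2$ replaces \eqref{dom}. The formula for $u$ and Eq.~\eqref{ric} show that both conditions hold to the end.

In Lemma~\ref{l:gap}, an admissible $|X|$ is bounded above and away from zero. This gives \eqref{Phi}, and \eqref{frozen} follows from \eqref{ric}. The rest of the proof of \eqref{J} and (i) is unchanged. Lemma~\ref{l:reset} was needed only for the conclusion of (ii).

The measures considered form a weakly compact set, on which $D$ and $\Lambda_0$ are continuous and positive. All constants are therefore uniform in $g$, and we can fix $a>0$ so that $\lambda\ge2$ for all of them. The path argument, started with $\theta'=0$ if $m>0$, completes the proof.
\end{proof}

In Ref.~\cite{ciszak} the irregular bursts of the KMI were traced to finite-size fluctuations, and chaos in the thermodynamic limit was anticipated for large masses. Theorem~\ref{t:kmi} concerns other parameters, and does not contradict those simulations. It shows that chaotic trains of the KMI can survive in the thermodynamic limit at small mass as well.

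\paragraph*{Conclusions}
The stationary bifurcation diagram of a population does not determine whether feedback can make it burst. The Gaussian and the Lorentzian KM have the same kind of continuous transition. Under the same feedback the first has chaotic bursts of almost complete synchrony, while the second converges on $\M$. For the class \eqref{H}, the bursts are governed by the return map \eqref{J}, \eqref{map}, and the sign that makes this map fold is that of the covariance \eqref{cov}.

Our regime is one of strong coupling. In units where $K=1$, the rate $\eps$ and the frequency spread $\Delta$ are both small, with $C\Delta^2\le\eps\le\Delta$, while $\alpha$ is of order one. The coupling is repulsive during part of each cycle. The quasi-static limit $\eps\to0$ at fixed $g$, $K$ and $\alpha$ is not covered, and there we expect the picture of Refs.~\cite{skardal,ciszak} to hold.

Three questions remain open. We have not shown that the bursting of Theorem~\ref{t:trap} is stable under perturbations that leave $\M$. We have not estimated the set of initial data that lead to its alternative (ii). Finally, positive entropy does not imply that typical solutions have a positive Lyapunov exponent, and the return map is a natural starting point for deciding whether they do.

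\end{document}
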